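\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{A Short Stability Proof for Adaptive Output Feedback with
Closed-loop Reference Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Gibson, Qu, Annaswamy and
Lavretsky on global boundedness and asymptotic tracking in adaptive output
feedback. The theorem concerns square minimum phase plants with a nonsingular
first Markov parameter and bounded matched uncertainty, under a stable reference
model and a bounded command. Two explicit formulas replace the positive real
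synthesis and the Kalman--Yakubovich--Popov lemma, and the gain threshold is
unchanged. The LQG/LTR and non-square versions follow from the same construction.
\end{abstract}

\section{Introduction}

A closed-loop reference model is driven by the output error, so its state can
stand in for the unmeasured plant state in an adaptive law. Gibson, Qu, Annaswamy
and Lavretsky \cite{gqal} showed that this yields bounded signals and asymptotic
tracking at a finite observer gain. Their plants are minimum phase, have a first
Markov parameter of full column rank, and satisfy a matching condition with known
bounds. Their main result is \cite[Theorem 2]{gqal} for square plants, with
\cite[Theorem 1]{gqal} as the single input case.

The difficult step is to find an observer gain whose Lyapunov matrix $P$ also
satisfies a linear constraint $PB=CM$. In \cite{gqal} a synthesis result from
\cite{yu} is quoted to make a transfer matrix \emph{Strictly Positive Real}
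(SPR), and $P$ is then taken from the \emph{Kalman--Yakubovich--Popov} (KYP)
lemma. The closest related designs, the analytic one in \cite{qu} and the matrix
inequality method in \cite{wiese}, also pass through an SPR synthesis. The
solvability of this kind of constrained Lyapunov problem is classical
\cite{fradkov,huang,eys}. The direct constructions known to me, such as
\cite{eys}, split off the zero dynamics, solve a Lyapunov equation for that
block, and then deal with the coupling to the output block.

None of these steps is needed. We choose the observer matrix $F$ so that
$FB=-\alpha B$, and solve one ordinary Lyapunov equation whose right-hand side is
written down in advance. Multiplying that equation by $B$ gives the constraint.
The argument involves no positive realness, pole placement or change of
coordinates. Its only outside ingredients are Lyapunov's matrix theorem and
Barbalat's lemma.

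Several parts are borrowed. The controller, its Lyapunov function and the added
gain $-\rho BM^T$ are those of \cite{gqal}, and Lemma~\ref{lem:adapt} is the
textbook adaptive argument \cite{na}. The gain in Lemma~\ref{lem:gain} is a
multivariable form of the pole-zero cancelling gain of adaptive observer theory
\cite{mt}, which also appears in \cite[Lemma 1]{gqal}. It is closely related to
unknown input observers \cite{hautus}, as is Lemma~\ref{lem:tall}. The
simplification comes from the weight in Lemma~\ref{lem:weight}, which I have not
seen elsewhere.

The two further theorems of \cite{gqal} are also proved. The LQG/LTR theorem
rests there on the cheap control limit \cite{ks} and on a series expansion of a
Riccati solution \cite{lw}, which remains the basis of the method in
\cite{lav26}. Two eigenvector estimates replace both. The non-square theorem
rests on a squaring-up algorithm \cite{square}, which is replaced by a formula.

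Section II describes the adaptive system, and Section III contains the whole
proof of the main theorem. Section IV treats the two extensions. A small example
is worked in Section V, and Section VI concludes.

\subsubsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces.
The relation $X>0$ means that $X$ is symmetric and positive definite. A matrix is
Hurwitz if its eigenvalues have negative real parts. The standard facts we use
are stated in the Appendix.

\section{Control Problem}

The plant and the reference model are
\begin{align}
\dot x&=Ax+B\Lambda u, & y&=C^Tx, \label{plant}\\
\dot x_m&=A_mx_m+Br-Le_y, & e_y&=y-C^Tx_m, \label{ref}
\end{align}
with $x,x_m\in\R^n$ and $u,y,r\in\R^m$. The designer measures $y$ and knows
$A_m$, $B$ and $C$, but not $A$ or $\Lambda$.

Throughout, $A_m$ is Hurwitz and $r$ is bounded and piecewise continuous. These
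conventions are implicit in \cite{gqal}. Something of the kind is necessary,
because under perfect tracking $\dot x_m=A_mx_m+Br$. The remaining hypotheses are
numbered as in \cite{gqal}.

\begin{assm} The matrix $C^TB$ is nonsingular. \end{assm}
\begin{assm} $(A_m,C^T)$ is an observable pair. \end{assm}
\begin{assm} The plant is minimum phase, meaning that all roots of
\begin{equation}\label{psi}
\psi(s)=\det(sI-A)\det\big[C^T(sI-A)^{-1}B\big]
\end{equation}
have negative real parts.
\end{assm}
\begin{assm} $A_m=A+B\Lambda\Theta^{*T}$ and $\Lambda K^{*T}=I$ for some
matrices $\Theta^*$ and $K^*$. \end{assm}
\begin{assm} $\Lambda$ is a diagonal matrix and $\Lambda>0$. \end{assm}
\begin{assm} Bounds $\norm{\Theta^*}\le\bar\theta^*$ and
$\norm\Lambda\le\bar\lambda$ are known. \end{assm}

None of our theorems needs Assumption 2. Note also that
\begin{equation}\label{rosen}
\psi(s)=\det\begin{bmatrix}sI-A&-B\\ C^T&0\end{bmatrix}.
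\end{equation}
Block row and column operations therefore show that $\psi$ is unchanged when a
matrix of the form $BX+X'C^T$ is added to $A$.

The controller is
\begin{equation}\label{ctrl}
\begin{gathered}
u=\Theta^Tx_m+K^Tr,\\
\dot\Theta=-\Gamma_\theta x_me_y^TM,\qquad \dot K=-\Gamma_k re_y^TM,
\end{gathered}
\end{equation}
where $\Gamma_\theta,\Gamma_k>0$ and, unless stated otherwise, $M=C^TB$. Put
$e=x-x_m$, $w=M^Te_y$, $\Gamma=\operatorname{diag}(\Gamma_\theta,\Gamma_k)$ and
\[
\Phi=\begin{bmatrix}\Theta-\Theta^*\\ K-K^*\end{bmatrix},\qquad
\omega=\begin{bmatrix}x_m\\ r\end{bmatrix}.
\]
Subtracting \eqref{ref} from \eqref{plant} and using Assumption 4 gives
\begin{equation}\label{err}
\dot e=(A+LC^T)e+B\Lambda\Phi^T\omega,\qquad \dot\Phi=-\Gamma\omega w^T.
\end{equation}

\begin{defn}
The closed loop \emph{tracks globally} if, from every initial condition, the
solution exists for all $t\ge0$, the signals $x,x_m,\Theta,K,u$ are bounded, and
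$e(t)\to0$. In particular $e_y(t)\to0$.
\end{defn}

\begin{defn}
A \emph{certificate} is a triple $(L_s,P,Q_s)$ with $P>0$, $Q_s>0$ and
\begin{equation}\label{cert}
F^TP+PF=-Q_s,\qquad PB=CM,
\end{equation}
where $F=A_m+L_sC^T$.
\end{defn}

Both the gain and the threshold in \cite[Theorems 1 and 2]{gqal} are defined in
terms of a certificate. To recover those theorems we must show that a certificate
exists, and that every certificate gives global tracking above its threshold.

\section{Stability Analysis}

\subsection{Construction of a Certificate}

Fix any $\alpha>0$. Let $\Pi$ be the orthogonal projector whose kernel is the
range of $B$.

\begin{lem}\label{lem:gain}
Under Assumptions 1, 3 and 4, the gain
\begin{equation}\label{Ls}
L_s=-(A_m+\alpha I)BM^{-1}
\end{equation}
makes $F=A_m+L_sC^T$ Hurwitz, and $FB=-\alpha B$.
\end{lem}
\begin{proof}
The identity $FB=-\alpha B$ follows from $C^TB=M$. Hence
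$C^T(sI-F)^{-1}B=M/(s+\alpha)$. Computing \eqref{psi} with $F$ in place of $A$,
which does not change $\psi$, we get
\[
\det(sI-F)\det M=(s+\alpha)^m\psi(s).
\]
All roots of the right-hand side have negative real parts.
\end{proof}

\begin{lem}\label{lem:weight}
Suppose that $F$ is Hurwitz, $FB=-\alpha B$, and $M=C^TB$ has full column rank.
Then
\begin{equation}\label{Qs}
Q_s=\alpha CC^T+\alpha^{-1}F^TCC^TF+\Pi
\end{equation}
is positive definite, and the solution $P>0$ of $F^TP+PF=-Q_s$ satisfies $PB=CM$.
\end{lem}
\begin{proof}
Each term of \eqref{Qs} is positive semidefinite. If $z^TQ_sz=0$, then $z=Bv$ for
some $v$ and $0=C^Tz=Mv$, so $z=0$. Thus $Q_s>0$, and Lyapunov's theorem gives
$P>0$. Multiply the Lyapunov equation, and then \eqref{Qs}, by $B$ on the right:
\[
(\alpha I-F^T)PB=Q_sB=(\alpha I-F^T)CM.
\]
Since $F$ is Hurwitz, the factor $\alpha I-F^T$ is invertible.
\end{proof}

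\subsection{Stability in the SISO and MIMO Cases}

In the next lemma $C$ may have any number $p$ of columns, and the matrix $M$ in
\eqref{ctrl} may be any $p\times m$ matrix.

\begin{lem}\label{lem:adapt}
Let Assumptions 4 and 5 hold. Suppose that $P>0$, $PB=CM$, and for some
$\epsilon>0$
\begin{equation}\label{diss}
2e^TP(A+LC^T)e\le-\epsilon\norm e^2\quad\text{for all }e\in\R^n.
\end{equation}
Then the closed loop tracks globally.
\end{lem}
\begin{proof}
Let $V=e^TPe+\Tr(\Lambda\Phi^T\Gamma^{-1}\Phi)$, a positive definite quadratic
form in $(e,\Phi)$. Since $e^TPB=w^T$, the terms $\pm2w^T\Lambda\Phi^T\omega$
cancel along \eqref{err}, leaving
\[
\dot V=2e^TP(A+LC^T)e\le-\epsilon\norm e^2.
\]
So $e$ and $\Phi$ are bounded on the maximal interval of existence. So is $x_m$,
because \eqref{ref} is a stable linear system with bounded input. The solution
is therefore global, and $x$, $u$ and $\dot e$ are bounded. Finally
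$\epsilon\int_0^\infty\norm e^2dt\le V(0)$, and Barbalat's lemma gives $e\to0$.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumptions 1 and 3--6, the following hold.

(a) A certificate exists. One is given by \eqref{Ls} and \eqref{Qs}.

(b) For every certificate and every
\begin{equation}\label{rho}
\rho>\rho^*=\frac{\bar\lambda^2\bar\theta^{*2}}{2\lambda_{\min}(Q_s)},
\end{equation}
the closed loop \eqref{plant}, \eqref{ref}, \eqref{ctrl} with $L=L_s-\rho BM^T$
tracks globally.
\end{thm}
\begin{proof}
Part (a) is Lemmas \ref{lem:gain} and \ref{lem:weight}. For (b), write
$A+LC^T=F-\rho BM^TC^T-B\Lambda\Theta^{*T}$. By \eqref{cert} and completion of
the square in $w=M^TC^Te$,
\begin{equation}\label{square}
\begin{split}
2e^TP(A+LC^T)e&=-e^TQ_se-2\rho\norm w^2\\
&\qquad-2w^T\Lambda\Theta^{*T}e\\
&\le-\Big(\lambda_{\min}(Q_s)-\frac{\bar\lambda^2\bar\theta^{*2}}{2\rho}\Big)
\norm e^2.
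\end{split}
\end{equation}
The bracket is positive by \eqref{rho}, so Lemma~\ref{lem:adapt} applies.
\end{proof}

\begin{rem}
The weight \eqref{Qs} has a simple meaning. If $\dot\xi=F\xi$ and $\eta=C^T\xi$,
then
\[
\xi(0)^TP\xi(0)=\int_0^\infty\!\big(\alpha\norm\eta^2
+\alpha^{-1}\norm{\dot\eta}^2+\norm{\Pi\xi}^2\big)\,dt.
\]
In the associated bilinear form, pair $\xi$ with the solution
$\exp(-\alpha t)Bv$. The integrand becomes the derivative of
$-\exp(-\alpha t)\eta^TMv$, so only the boundary term $\xi(0)^TCMv$ remains.
This is the constraint $PB=CM$.
\end{rem}

\begin{rem}
The certificate in (a) has $Q_s\ge\alpha CC^T+\Pi>0$. Hence any
$\rho>\bar\lambda^2\bar\theta^{*2}/(2\lambda_{\min}(\alpha CC^T+\Pi))$ suffices.
This design requires no Lyapunov or Riccati equation to be solved.
\end{rem}

\begin{rem}
For $m=1$ and under Assumption 2, \eqref{Ls} is exactly the gain of
\cite[Lemma 1]{gqal}. Indeed, $C^T(sI-F)^{-1}B=M/(s+\alpha)$ implies
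$C^TF^j(F+\alpha I)B=0$ for all $j\ge0$, and observability gives $FB=-\alpha B$.
That lemma uses the symbol $\rho$ for $\alpha$. The choice $\alpha=\rho$
satisfies \eqref{rho} for all large $\rho$, since $Q_s\ge CC^T+\Pi$ when
$\alpha\ge1$.
\end{rem}

\section{Extensions}

We now prove Theorems 3 and 4 of \cite{gqal}. In each case the task is to verify
\eqref{diss}.

\subsection{MIMO LQG/LTR}

Fix $Q_0>0$ and $R_0>0$. For $\nu>0$ put $k=1+1/\nu$. The design of
\cite{lw,gqal} uses $L=L_\nu=-kP_\nu CR_0^{-1}$, where $P_\nu$ is the positive
definite solution of
\begin{equation}\label{ric}
\begin{split}
A_mP_\nu&+P_\nu A_m^T+Q_0\\
&+k\big(BB^T-P_\nu CR_0^{-1}C^TP_\nu\big)=0.
\end{split}
\end{equation}
In this subsection the matrix in \eqref{ctrl} is $M=R_0^{-1/2}(U_1U_2)^T$, where
$B^TCR_0^{-1/2}=U_1\Sigma U_2$ is a singular value decomposition. With $G=CM$ we
have $w=G^Te$ and
\[
GG^T=CR_0^{-1}C^T,\qquad H:=B^TG=U_1\Sigma U_1^T>0.
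\]

Apply Lemmas \ref{lem:gain} and \ref{lem:weight} with $GH^{-1/2}$ in place of
$C$. This multiplies $\psi$ by a nonzero constant and makes the first Markov
parameter $H^{1/2}$. We obtain $P>0$ with $PB=G$ and
\[
2e^TPA_me=-e^TQ_se-2e^TPL_sH^{-1/2}w.
\]
By Young's inequality there are $a,b>0$ such that, for all $e$,
\begin{equation}\label{ab}
2e^TPA_me\le-a\norm e^2+b\norm w^2.
\end{equation}
None of $P$, $a$, $b$ depends on $\nu$. The $O(\cdot)$ bounds below are uniform
over $\nu>0$.

\begin{lem}\label{lem:ric}
Under Assumptions 1, 3 and 4, the matrix $D=P_\nu G-B$ is $O(1/k)$.
\end{lem}
\begin{proof}
We first bound $P_\nu$. The matrix $P_\nu P$ is similar to
$P^{1/2}P_\nu P^{1/2}>0$. Let $\tau$ be its largest eigenvalue, so that
$P_\nu\le\tau P^{-1}$, and choose a real $e\ne0$ with $P_\nu Pe=\tau e$. Then
$B^TPe=w$ and $G^TP_\nu Pe=\tau w$. Evaluate the quadratic form \eqref{ric} at
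$Pe$ and use \eqref{ab}:
\begin{align*}
0&=2\tau e^TPA_me+e^TPQ_0Pe-k(\tau^2-1)\norm w^2\\
&\le\big(\norm{PQ_0P}-a\tau\big)\norm e^2
+\big(b\tau-k(\tau^2-1)\big)\norm w^2.
\end{align*}
Since $k\ge1$, both coefficients would be negative if $\tau$ exceeded
$\max\{\norm{PQ_0P}/a,\,b+1\}$. Hence $P_\nu=O(1)$.

Put $Y=P_\nu G$. Equation \eqref{ric} now gives
\[
DB^T+YD^T=YY^T-BB^T=O(1/k).
\]
The matrix $\Delta=D^TG=G^TP_\nu G-H$ is symmetric. Multiplying by $G$ on the
right, and then by $G^T$ on the left, yields
\begin{align}
DH+Y\Delta&=O(1/k),\label{DH}\\
\Delta H+G^TP_\nu G\Delta&=O(1/k).\label{DeltaH}
\end{align}
If $\Delta z=\mu z$ and $\norm z=1$, then \eqref{DeltaH} gives
$\mu\,z^T(H+G^TP_\nu G)z=O(1/k)$. The factor multiplying $\mu$ is at least
$\lambda_{\min}(H)$. So $\Delta=O(1/k)$, and \eqref{DH} gives $D=O(1/k)$.
\end{proof}

\begin{thm}\label{thm:lqg}
Under Assumptions 1 and 3--6, the closed loop with $L=L_\nu$ and
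$M=R_0^{-1/2}(U_1U_2)^T$ tracks globally for all sufficiently small $\nu>0$.
\end{thm}
\begin{proof}
We have $L_\nu C^T=-k(B+D)G^T$, and
$c=\bar\lambda\bar\theta^*+\sup_\nu\norm{kPD}$ is finite by Lemma~\ref{lem:ric}.
From \eqref{ab} and $PB=G$,
\begin{align*}
2e^TP(A+L_\nu C^T)e\le{}&-a\norm e^2+2c\norm e\norm w\\
&-(2k-b)\norm w^2.
\end{align*}
If $2k>b+c^2/a$, then \eqref{diss} holds with $\epsilon=a-c^2/(2k-b)$. Apply
Lemma~\ref{lem:adapt}.
\end{proof}

\subsection{Extension to Non-square Systems}

Now let $y\in\R^p$ with $p>m$. Write $B_1$ for the input matrix in
\eqref{plant}, \eqref{ref} and Assumption 4, and use $M_1=C^TB_1$ in
\eqref{ctrl}. Assumption 1 is replaced as follows.

\begin{assm} $C$ has rank $p$ and $M_1$ has rank $m$. \end{assm}

Assumption 3 takes its usual rank form: for $\re s\ge0$, the equations
\begin{equation}\label{zero}
(sI-A)z=B_1v,\qquad C^Tz=0
\end{equation}
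force $z=0$ and $v=0$. By Assumption 4 we may replace $A$ by $A_m$ here. For
square plants this condition agrees with the earlier one by \eqref{rosen}. Let
the columns of $N$ be a basis of $\ker M_1^T$.

\begin{lem}\label{lem:tall}
Under Assumptions 3, 4 and 7, there is a gain $L_s$ such that $F=A_m+L_sC^T$ is
Hurwitz and $FB_1=-B_1$.
\end{lem}
\begin{proof}
Since $M_1$ has full column rank, we can choose $L_0$ with
$L_0M_1=-(A_m+I)B_1$. Then $F_0=A_m+L_0C^T$ satisfies $F_0B_1=-B_1$.

Suppose that $F_0\xi=s\xi$ and $N^TC^T\xi=0$ with $\re s\ge0$. Then
$C^T\xi=M_1v$ for some $v$. The vector $z=\xi-B_1v$ satisfies $C^Tz=0$ and
\[
(sI-A_m)z=(sI-F_0)z=-(s+1)B_1v.
\]
Assumption 3 gives $z=0$ and $v=0$, so $\xi=0$. By the Hautus test, some $L_1$
makes $F_0+L_1N^TC^T$ Hurwitz. As $N^TC^TB_1=0$, the gain $L_s=L_0+L_1N^T$ has
both properties.
\end{proof}

\begin{thm}\label{thm:tall}
Under Assumptions 3--7, the following hold.

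(a) There is a matrix $B_2$ such that, for $B=[B_1\ B_2]$, the system
$(A_m,B,C^T)$ is minimum phase and $M=C^TB$ is nonsingular. Every such square
system has a certificate.

(b) For every such $B$, every certificate for it and every $\rho$ satisfying
\eqref{rho}, the non-square closed loop with $L=L_s-\rho BM^T$ and with $M_1$ in
\eqref{ctrl} tracks globally.
\end{thm}
\begin{proof}
(a) Take $F$ from Lemma~\ref{lem:tall}. Lemma~\ref{lem:weight}, with $\alpha=1$
and input matrix $B_1$, gives $P>0$ with $F^TP+PF=-Q_s<0$ and $PB_1=CM_1$. Set
\[
B_2=P^{-1}CN,\qquad\text{so that}\qquad PB=C[M_1\ N].
\]
Then $C^TB=(C^TP^{-1}C)[M_1\ N]$ is nonsingular. Suppose that $(sI-A_m)z=Bv$ and
$C^Tz=0$ with $\re s\ge0$. Then $\bar z^TPB=0$ and $A_mz=Fz$, so
\[
2(\re s)\,\bar z^TPz=-\bar z^TQ_sz.
\]
This forces $z=0$, and then $v=0$. The last assertion of (a) is
Lemmas \ref{lem:gain} and \ref{lem:weight} for the square system.

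(b) The first block column of $PB=CM$ is $PB_1=CM_1$. With $w=M_1^Te_y$, the
equality in \eqref{square} holds with $\norm{M^Te_y}^2$ in place of $\norm w^2$.
Since $\norm{M^Te_y}\ge\norm w$, the inequality in \eqref{square} is unchanged.
Apply Lemma~\ref{lem:adapt} with $B_1$ and $M_1$.
\end{proof}

\begin{rem}
The threshold in \cite[Theorem 4]{gqal} equals our $\rho^*$ multiplied by
$\norm{M_1}^2/\lambda_{\min}(MM^T)\ge1$, so that theorem is contained in
Theorem~\ref{thm:tall}. Squaring up can also be skipped. Lemmas \ref{lem:tall}
and \ref{lem:weight} solve \eqref{cert} for $B_1$ and $M_1$ directly, and
\eqref{square} then applies with $L=L_s-\rho B_1M_1^T$.
\end{rem}

\section{Example}

The construction can be checked by hand. Take $\alpha=1$ and
\[
A_m=\begin{bmatrix}0&1\\-2&-3\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}3\\1\end{bmatrix},
\]
so that $M=1$ and $\psi(s)=s+3$. Formulas \eqref{Ls} and \eqref{Qs} give
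\[
L_s=\begin{bmatrix}-1\\2\end{bmatrix},\quad
F=\begin{bmatrix}-3&0\\4&-1\end{bmatrix},\quad
Q_s=\begin{bmatrix}35&8\\8&2\end{bmatrix}.
\]
The unconstrained Lyapunov equation has the solution
\[
P=\begin{bmatrix}59/6&3\\3&1\end{bmatrix},
\]
whose second column is $C$, as Lemma~\ref{lem:weight} predicts. The pair $(F,B)$
is not controllable, which causes no difficulty because minimality was never
used.

\section{Conclusions}

For the plants of \cite{gqal}, the constraint $PB=CM$ holds automatically once
the observer matrix satisfies $FB=-\alpha B$ and the Lyapunov weight is
\eqref{Qs}. This reduces the main theorem to an ordinary Lyapunov equation and
the standard adaptive argument. The same construction proves the LQG/LTR and
non-square theorems.

\appendix[Standard Facts]

Only the following results are used without proof. The third is needed only for
non-square plants.

\emph{Lyapunov's theorem.} If $F$ is Hurwitz and $Q>0$, then $F^TP+PF=-Q$ has the
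unique solution $P=\int_0^\infty\exp(F^Tt)\,Q\exp(Ft)\,dt>0$.

\emph{Barbalat's lemma} \cite{na}. A Lipschitz, square integrable function on
$[0,\infty)$ tends to zero at infinity.

\emph{The Hautus test.} Let $F_0$ and $Z$ be real matrices. If no $\xi\ne0$
satisfies $F_0\xi=s\xi$ and $Z\xi=0$ with $\re s\ge0$, then $F_0+L_1Z$ is Hurwitz
for some real $L_1$.

\end{document}
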